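\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{eg}{Example}

\newcommand{\X}{\mathbf{X}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\K}{\mathbf{H}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HF}{\mathcal{H}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The Exact Minimax Risk for Density Estimation from Repeated Measurements on Symmetric Spaces of Non-Compact Type}
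\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ points are drawn from a density on a symmetric space of non-compact type, of dimension $d$ and rank $r$, and that each is measured $m$ times with isotropic errors. For $2r+4\leqslant m=o(\log n)$, we show that the minimax $L_2$-risk over a Sobolev ball of order $\alpha$ and squared radius $Q$ is asymptotic to $Q(2\eta/\log n)^{2\alpha}$. Here $\eta$ is the circumradius of the polytope defining the Akhiezer--Gindikin crown of the space. The formula is the same for Gaussian errors of any fixed known variance as for the worst case over all unknown isotropic errors. On hyperbolic space of curvature $-1$ it holds for $2\leqslant m=o(\log n)$, with $\eta=\pi/2$. We also find the order of the risk for all $n\geqslant2$ and $m\geqslant4$. The error-free rate is attained exactly when $m$ is at least of order $n^{2/(2\alpha+d)}$.
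\end{abstract}

\tableofcontents

\section{Introduction}

Many measured quantities live in spaces of non-positive curvature. An electrical impedance is a point of the hyperbolic plane \cite{HKKM}. The shape of a diffusion tensor is a positive definite matrix of determinant one. Such quantities are seldom recorded exactly, the law of the error is seldom known, and a common remedy is to measure each specimen several times. This paper asks how well the density of the true values can then be estimated.

For exact observations the rate is known. Asta \cite{Asta21} used the Helgason--Fourier transform to build a kernel density estimator (KDE) on every symmetric space $\X$ of non-compact type. Its risk over a Sobolev ball is of order $n^{-2\alpha/(2\alpha+d)}$, and a matching lower bound appears in \cite{Asta24}. Work on corrupted observations has taken the error law as given. Huckemann, Kim, Koo and Munk \cite{HKKM} treat the hyperbolic plane, where one measurement with Gaussian error gives the rate $(\log n)^{-\alpha}$. Haff, Kim, Koo and Richards \cite{HKKR} treat Wishart mixtures.

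On Euclidean space, repeated measurements are a standard substitute for knowledge of the error law \cite{LV,DHM,CK}. Capitao-Miniconi, Gassiat and Leh\'ericy \cite{CGL} obtain the minimax rate $(\log\log n/\log n)^{2\alpha}$ for compactly supported densities under very weak conditions on the errors. In these results the errors are independent of the signal, and the bounds depend on the size of the errors. Some such dependence is unavoidable, since large enough Euclidean errors erase all information.

We show that on a symmetric space of non-compact type a single geometric number governs the problem. Let $r$ be the rank of $\X$, and let each point be measured $m$ times, where $2r+4\leqslant m=o(\log n)$. Then the minimax risk over the Sobolev ball is asymptotic to
$$Q\left(\frac{2\eta_\X}{\log n}\right)^{2\alpha},\qquad \eta_\X=\max\{|v| : |\gamma(v)|\leqslant\pi/2\text{ for all restricted roots }\gamma\}$$
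[Theorem \ref{thm:exact}]. The upper bound is uniform over all isotropic errors. These may be arbitrarily large, may depend on the signal and on one another, and need have neither densities nor moments. The density needs no tail condition. The lower bound already holds for independent Gaussian errors of any fixed known variance. Thus, to first order, neither a smaller fixed variance nor further measurements in this range reduce the risk. We also determine the order of the risk jointly in $n$ and $m\geqslant4$, from the logarithmic regime to the rate of \cite{Asta21} [Theorem \ref{thm:rate}].

The upper bounds replace each measurement by a random point of the boundary of $\X$. By the mean value property behind Furstenberg's Poisson formula \cite{Furstenberg}, this removes the error law. Pairs of boundary points then estimate products of harmonic functions, in the spirit of Calder\'on \cite{Calderon}. We show that one pair estimates a wave of frequency $\omega\gamma$, for a root $\gamma$, while amplifying the sampling error by about $e^{\pi|\omega|/2}$. Writing a general frequency as cheaply as possible in terms of roots is a linear program, whose dual is the polytope above.

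That polytope also defines the crown of Akhiezer and Gindikin \cite{AG}, to which the heat kernel extends holomorphically \cite{KS2}. The lower bounds come from shifting a contour inside the crown. The use of such extensions to bound products of eigenfunctions goes back to \cite{BR,KS1}. Exact risks dominated by bias are familiar from Euclidean deconvolution with known errors \cite{Efromovich,BT}. Transitions in the number of repetitions also occur for binomial mixtures \cite{VKVK,LK}.

\section{Preliminaries}

We first describe the model, then recall the geometry and harmonic analysis we need, and finally define the estimators. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Repeated measurements}

Let $\X=\G/\K$ be a symmetric space of non-compact type, of dimension $d$, with base point $o$ and a fixed $\G$-invariant metric. Write $dx$ for its volume measure, $\|\cdot\|$ for the norm of $L_2(\X)$, and $\Delta\geqslant0$ for its Laplacian. The \emph{Gaussian} $K_t(x,y)$ is the kernel of $e^{-t\Delta}$. For $\alpha,Q>0$, let $\mathcal F_\alpha(Q)$ be the set of probability densities $f\in L_2(\X)$ with $\|\Delta^{\alpha/2}f\|^2\leqslant Q$.

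Let $X_1,\dots,X_n$ be independent with density $f$. We observe only points $Y_{ij}\in\X$, for $i\leqslant n$ and $j\leqslant m$. Call the errors \emph{isotropic} if the following holds for all $i,j$: given $X_1,\dots,X_n$ and the measurements preceding $Y_{ij}$ in lexicographic order, the law of $Y_{ij}$ is invariant under the stabilizer of $X_i$ in $\G$. Set
$$\Risk(n,m)=\inf_{\hat f}\ \sup_{f\in\mathcal F_\alpha(Q)}\ \sup_{\text{isotropic errors}}\E\|\hat f-f\|^2 .$$
Let $\Risk_t(n,m)$ be the minimax risk over $\mathcal F_\alpha(Q)$ when the $Y_{ij}$ are conditionally independent with densities $K_t(X_i,\cdot)$ and $t$ is known. Clearly $\Risk_t\leqslant\Risk$.

Repetition is necessary for $\Risk$ to tend to zero. When $m=1$, the density $f$ with Gaussian errors and the density $e^{-t\Delta}f$ with no errors give the same data. The type of the space also matters. On a Euclidean or compact symmetric space, $K_t(x,\cdot)-K_t(x',\cdot)\to0$ in $L_1$ as $t\to\infty$, so the analogue of $\Risk(n,m)$ is bounded away from zero uniformly in $n$ and $m$.

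\subsection{Symmetric spaces}

Background can be found in \cite{GGA,GASS}. We may take $\G$ to be the group of real points of a simply connected complex semisimple group $\G_\C$, with no compact factor. Fix an Iwasawa decomposition $\G=\N\A\K$. Let $\fa$ be the Lie algebra of $\A$, with the norm induced by the metric, and let $r=\dim\fa$.

Let $\Sigma\subset\fa^*$ be the restricted roots, $\fg_\gamma$ the root spaces, and $W$ the Weyl group. Let $\rho$ be half the sum of the positive roots, counted with multiplicity. Let $\Sigma_1$ consist of the roots that are simple or twice a simple root. Every root is $W$-conjugate to a member of $\Sigma_1$. For $\lambda\in\fa^*_\C$, write $\lambda=\sum\lambda_\gamma\gamma$ in the basis of simple roots and put $|\lambda|_1=\sum|\lambda_\gamma|$. A Dynkin diagram has no cycles, so the simple roots split into two sets $I_1,I_2$, each consisting of mutually orthogonal roots.

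Let $\M$ be the centralizer of $\A$ in $\K$. The \emph{boundary} is $\B=\K/\M=\G/\M\A\N$, with $\K$-invariant probability measure $db$. Define $a(x)\in\fa$ by $x\in\N e^{a(x)}o$, and put $a(x,k\M)=a(k^{-1}x)$. Each $a(\cdot,k\M)$ is a Riemannian submersion onto $\fa$. Its differential at $o$ is $\operatorname{Ad}(k^{-1})$ followed by orthogonal projection onto $\fa$. The \emph{harmonic measure}
$$\nu_x(db)=e^{2\rho(a(x,b))}\,db$$
is the only probability measure on $\B$ invariant under the stabilizer of $x$, and $g\nu_x=\nu_{gx}$.

Put
$$\Omega=\{v\in\fa:|\gamma(v)|<\pi/2\text{ for all }\gamma\in\Sigma\},\qquad\eta_\X=\max_{v\in\overline\Omega}|v| .$$
The \emph{crown} $\Xi=\G\exp(i\Omega)o$ is an open subset of $\G_\C/\K_\C$ containing $\X$, and $a$ extends to a holomorphic map $\Xi\to\fa_\C$. See \cite{Huckleberry,KS1}, or the summary in \cite[\S2.1]{KOS}.

\begin{eg}
Real hyperbolic space of curvature $-1$ has roots $\pm\gamma$ with $|\gamma|=1$, so $\eta_\X=\pi/2$. In the halfplane model of $\mathbb H_2$, the measure $\nu_z$ is the Cauchy law with location $\Re z$ and scale $\Im z$; compare \cite{McCullagh}.
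\end{eg}

\begin{eg}
The positive definite $p\times p$ matrices of determinant one form $\mathbb{SL}_p/\mathbb{SO}_p$, of rank $p-1$. For the metric $\operatorname{tr}((x^{-1}dx)^2)$ we have $|v|^2=4\sum v_i^2$, and the roots are $v_i-v_j$. The vertices of $\overline\Omega$ have norms $\pi\sqrt{k(p-k)/p}$ for $0<k<p$. Hence $\eta_\X=\pi\sqrt{\lfloor p^2/4\rfloor/p}$.
\end{eg}

\subsection{Helgason--Fourier analysis}

The transform of a finite complex measure $\sigma$, and the spherical function, are
$$\HF\sigma(\lambda,b)=\int_\X e^{(\rho-i\lambda)(a(x,b))}\sigma(dx),\qquad\varphi_\lambda(x)=\int_\B e^{(\rho-i\lambda)(a(x,b))}db .$$
We identify a function $f$ with the measure $f\,dx$. Let $\mu$ be the Plancherel measure on $\fa^*$ and put $d\tau=d\mu\,db$. We use the following facts from \cite[Ch.~IV]{GGA} and \cite[Ch.~III]{GASS}.

The map $\HF$ is an isometry of $L_2(\X)$ into $L_2(\tau)$, and it turns $\Delta$ into multiplication by $|\lambda|^2+|\rho|^2$. Its adjoint
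$$\HF^*\phi(x)=\int\phi(\lambda,b)e^{(\rho+i\lambda)(a(x,b))}d\tau$$
is a contraction with $\HF^*\HF f=f$. This identity holds pointwise for $f\in C_c^\infty(\X)$. Also $\mu\{|\lambda|\leqslant T\}\leqslant C(1+T)^d$.

We have $\varphi_{w\lambda}=\varphi_\lambda$ for $w\in W$, and
\begin{equation}\label{eq:product}
\int_\B e^{(\rho+i\lambda)(a(go,b))}e^{(\rho-i\lambda)(a(y,b))}db=\varphi_\lambda(g^{-1}y).
\end{equation}
For $\zeta$ in the convex hull of $W\rho$, we have $\int_\B e^{(\rho+\zeta)(a(x,b))}db\leqslant1$. This hull is a neighborhood of $0$. Hence, for some $c>0$ and all $x$,
\begin{equation}\label{eq:tail}
\int_\B e^{\rho(a(x,b))}db\leqslant1,\qquad\int_\B e^{\rho(a(x,b))+c|a(x,b)|}db\leqslant C .
\end{equation}

Suppose $h$ is the Euclidean Fourier transform of a smooth radial function on $\fa$ supported in $|v|\leqslant\delta$. The Paley--Wiener theorem says that $\int h(\lambda)\varphi_\lambda(x)\,d\mu$ vanishes for $\dist(o,x)>\delta$.

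Finally,
\begin{equation}\label{eq:heat}
K_t(x,y)=\int e^{-t(|\lambda|^2+|\rho|^2)}e^{(\rho+i\lambda)(a(x,b))}e^{(\rho-i\lambda)(a(y,b))}d\tau .
\end{equation}
For each fixed $t>0$, the estimates of \cite{AO} give
\begin{equation}\label{eq:gauss}
\log K_t(x,y)=-\frac{\dist(x,y)^2}{4t}+O(1+\dist(x,y)).
\end{equation}

\subsection{Boundary kernel density estimation}

Given the data, draw independent points $\beta_{ij}\sim\nu_{Y_{ij}}$ in $\B$. Our estimators depend only on these points. Averaging over this randomization can only decrease their risk.

\begin{lem}\label{lem:sweep}
If the errors are isotropic then, given $X_1,\dots,X_n$, the $\beta_{ij}$ are independent and $\beta_{ij}\sim\nu_{X_i}$.
\end{lem}

We next attach statistics to a pair of boundary points. Let $\gamma$ be a simple root, and put $p=\dim\fg_\gamma$ and $q=\dim\fg_{2\gamma}$. Then $q\in\{0,1,3,7\}$. Discarding the other root spaces gives a homomorphism from $\N$ onto $\N_\gamma=\exp(\fg_\gamma\oplus\fg_{2\gamma})$.

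The group $\N_\gamma$ parametrizes the boundary, less one point, of a symmetric space of rank one. Write its elements as $\exp(U+V)$, with $U\in\fg_\gamma$ and $V\in\fg_{2\gamma}$. We use the standard inner product, which has two properties \cite{CDKR,Damek}. First, the rotation-invariant measure on that boundary has density proportional to
\begin{equation}\label{eq:poisson}
\big((1+|U|^2/4)^2+|V|^2\big)^{-\kappa},\qquad\kappa=p/2+q .
\end{equation}
Second, if $q>0$ and $\mathbf e\in\fg_{2\gamma}$ is a fixed unit vector, then $\langle[U,U'],\mathbf e\rangle=\langle JU,U'\rangle$ for an orthogonal map $J$ with $J^2=-1$.

Let $b_*\in\B$ be the point opposite to the identity coset. It is fixed by $\A$, and almost every $\beta\in\B$ equals $\mathsf n(\beta)b_*$ for a unique $\mathsf n(\beta)\in\N$. For $k\in\K$, let $\exp(U+V)$ be the image in $\N_\gamma$ of $\mathsf n(k^{-1}\beta)^{-1}\mathsf n(k^{-1}\beta')$. Define
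$$Z_\gamma(\beta,\beta';k)=|U|/2,\qquad Z_{2\gamma}(\beta,\beta';k)=|U|^2/4+i\langle V,\mathbf e\rangle\quad(\text{if }q>0).$$

\begin{lem}\label{lem:law}
Let $\beta,\beta'$ be independent with law $\nu_x$. Then
$$Z_\gamma(\beta,\beta';k)=e^{\gamma(a(x,k\M))}Z^0_\gamma\qquad(\gamma\in\Sigma_1),$$
where the joint law of the $Z^0_\gamma$ depends on neither $x$ nor $k$. Put $\Lambda_\gamma(s)=\E(Z_\gamma^0)^s$.
\begin{enumerate}
\item[(i)] The $Z^0_\gamma$ attached to mutually orthogonal simple roots are independent.
\item[(ii)] For simple $\gamma$ and $|\Re s|<1$,
$$\Lambda_\gamma(s)=\frac{\Gamma(\frac{p+s}2)\,\Gamma(2\kappa-\frac s2)\,\Gamma(\kappa-\frac s2)^2}{\Gamma(\frac p2)\,\Gamma(\kappa)^2\,\Gamma(2\kappa-s)} .$$
\item[(iii)] If $\gamma$ is simple and $2\gamma$ is a root, then $2^{-s}\Lambda_{2\gamma}(s)$ is a non-zero polynomial on $|\Re s|<1/4$.
\end{enumerate}
\end{lem}

For simple $\gamma$, the function $\Lambda_\gamma$ has no zero in $|\Re s|\leqslant1/2$. On that strip Stirling's formula gives
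\begin{equation}\label{eq:stirling}
|\Lambda_\gamma(s)|^{-1}\leqslant C(1+|s|)^Ce^{\pi|\Im s|/2}.
\end{equation}

Both of our estimators have the form of the $\G$-kernel density estimator of \cite{Asta21}, with a sinc kernel:
\begin{equation}\label{eq:kde}
\hat f=\Re\,\HF^*\big[\hat\phi\,1_{|\lambda|\leqslant T}\big].
\end{equation}
They differ in the substitute $\hat\phi$ for the empirical characteristic function. Since $\HF^*$ is a contraction, for $f\in\mathcal F_\alpha(Q)$ we have
\begin{equation}\label{eq:split}
\|\hat f-f\|^2\leqslant\int_{|\lambda|\leqslant T}|\hat\phi-\HF f|^2d\tau+QT^{-2\alpha}.
\end{equation}

\paragraph{Many measurements.}
Choose $k\in\K$ with $b=k\M$ measurably in $b$. Four boundary points determine $\hat a(b)\in\fa$ by
$$\gamma(\hat a(b))=\log Z_\gamma(\beta_1,\beta_2;k)\quad(\gamma\in I_1),\qquad\gamma(\hat a(b))=\log Z_\gamma(\beta_3,\beta_4;k)\quad(\gamma\in I_2).$$
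Let $\bar a_i(b)$ be the average of $\hat a(b)$ over $\ell=\lfloor m/4\rfloor$ disjoint quadruples from $\beta_{i1},\dots,\beta_{im}$. Put $\Lambda(\zeta)=\prod_{\gamma\text{ simple}}\Lambda_\gamma(\zeta_\gamma)$. For $\ell\geqslant4\max_\gamma\rho_\gamma$, define
\begin{equation}\label{eq:many}
\hat\phi(\lambda,b)=\Lambda\Big(\frac{\rho-i\lambda}{\ell}\Big)^{-\ell}\ \frac1n\sum_{i=1}^ne^{(\rho-i\lambda)(\bar a_i(b))}.
\end{equation}

\paragraph{Few measurements.}
Here we use a minimum distance fit \cite{Wolfowitz}. Let $\mathcal S$ be the family of sets
$$\{(\beta,\beta'):|Z_\gamma(\beta,\beta';k)|\leqslant s_\gamma,\ \arg Z_\gamma(\beta,\beta';k)\leqslant\theta_\gamma\text{ for all }\gamma\in\Sigma_1\},$$
where $k\in\K$, $s_\gamma\in(0,\infty]$ and $|\theta_\gamma|\leqslant\pi/2$. Let $\mathcal S_j$ consist of the $j$-fold products of such sets. For a finite complex measure $\sigma$ on $\X$, put
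$$P_\sigma=\int\nu_x^{\otimes2j}\sigma(dx),\qquad[\sigma]_j=\sup_{S\in\mathcal S_j}|P_\sigma(S)|,\qquad[\sigma]_0=|\sigma(\X)| .$$
Since $\mathcal S$ contains a set of full measure, $[\sigma]_j\leqslant[\sigma]_{j+1}$.

Take $j=\min(\lfloor m/2\rfloor,r+2)$, and let $\hat P$ be the empirical law of the $n$ vectors $(\beta_{i1},\dots,\beta_{i,2j})$. Enumerate the finitely supported probability measures on $\X$ with rational weights and with atoms in a fixed countable dense set. Let $\hat\sigma$ be the first one for which $\sup_{\mathcal S_j}|P_{\hat\sigma}-\hat P|$ is within $n^{-1/2}$ of its infimum. Define
\begin{equation}\label{eq:few}
\hat\phi=\HF\hat\sigma .
\end{equation}

\subsection{Main theorems}

The proofs, including those of the two lemmas above, are in Section \ref{sec:proofs}.

\begin{thm}\label{thm:exact}
Let $\X$ be a symmetric space of non-compact type and rank $r$, and fix $\alpha,Q,t>0$. If $m=m_n$ satisfies $2r+4\leqslant m=o(\log n)$, then
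$$\lim_{n\to\infty}(\log n)^{2\alpha}\,\Risk(n,m)=\lim_{n\to\infty}(\log n)^{2\alpha}\,\Risk_t(n,m)=Q\,(2\eta_\X)^{2\alpha}.$$
The bound $2r+4$ can be replaced by $2$ for real hyperbolic spaces and by $4$ for $\mathbb{SL}_3/\mathbb{SO}_3$.

In all these cases, for $\delta\in(0,1)$, the estimator \eqref{eq:kde}, \eqref{eq:few} with $T=(1-\delta)\log n/(2\eta_\X)$ attains the limit within a factor $(1-\delta)^{-2\alpha}$. It does not depend on $\alpha$, $Q$ or the errors.
\end{thm}

\begin{thm}\label{thm:rate}
Let $\X$ be a symmetric space of non-compact type and dimension $d$, and fix $\alpha,Q,t>0$. Put
$$\epsilon_{n,m}=n^{-2\alpha/(2\alpha+d)}+\big(mL+\log^2n\big)^{-\alpha},\qquad L=\log\big(e+n\,m^{-\alpha-d/2}\big).$$
There are $c,C>0$ such that, for all $n\geqslant2$ and all $m\geqslant4$ (all $m\geqslant2$ in rank one),
$$c\,\epsilon_{n,m}\leqslant\Risk_t(n,m)\leqslant\Risk(n,m)\leqslant C\,\epsilon_{n,m}.$$
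\end{thm}

Comparing the terms of $\epsilon_{n,m}$ gives two thresholds.

\begin{cor}
Let $m=m_n\geqslant4$. Then $\Risk(n,m)=o((\log n)^{-2\alpha})$ if and only if $m/\log n\to\infty$. Moreover, $\Risk(n,m)=O(n^{-2\alpha/(2\alpha+d)})$ if and only if $\liminf m\,n^{-2/(2\alpha+d)}>0$.
\end{cor}

\section{Implementation}

Realize $\mathbb H_2$ as the unit disc with curvature $-1$, so that $\B$ is the unit circle. A measurement $Y$ is sent to the boundary point
$$\beta=\frac{Y+e^{i\theta}}{1+\bar Ye^{i\theta}},\qquad\theta\text{ uniform on }[0,2\pi).$$
Here
$$Z_\gamma=\frac{2|\beta-\beta'|}{|\beta-b|\,|\beta'-b|},\qquad\Lambda_\gamma(s)=\frac{2^s}{\cos(\pi s/2)} .$$
There is only one simple root, so pairs can replace quadruples. With $\ell=\lfloor m/2\rfloor\geqslant2$ and $s=\frac12-i\lambda$, formulas \eqref{eq:many} and \eqref{eq:kde} become
\begin{align*}
\hat\phi(\lambda,b)&=\cos^\ell\Big(\frac{\pi s}{2\ell}\Big)\,\frac1n\sum_{i=1}^n\prod_{j=1}^\ell\left(\frac{|\beta_{i,2j-1}-\beta_{i,2j}|}{|\beta_{i,2j-1}-b|\,|\beta_{i,2j}-b|}\right)^{s/\ell},\\
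\hat f(z)&=\frac1{4\pi}\Re\int_{-T}^T\int_\B\hat\phi(\lambda,b)\Big(\frac{1-|z|^2}{|z-b|^2}\Big)^{\frac12+i\lambda}\lambda\tanh(\pi\lambda)\,db\,d\lambda .
\end{align*}
No feature of the errors is estimated.

For fixed $m\geqslant2$, the minimax risk on $\mathbb H_2$ is asymptotic to $Q(\pi/\log n)^{2\alpha}$. With Gaussian errors, a second measurement therefore squares the rate $(\log n)^{-\alpha}$ of \cite{HKKM}. On Euclidean space, where the mean of the measurements is sufficient, it would only halve the variance.

For positive definite matrices of determinant one, $\B$ is the manifold of complete flags in $\R^p$. The point $\beta$ is the flag spanned by successive independent $N(0,Y)$ vectors. For $p=3$ and fixed $m\geqslant4$, the minimax risk is asymptotic to $Q(8\pi^2/3)^\alpha(\log n)^{-2\alpha}$. We make no claim that the fit $\hat\sigma$ can be computed efficiently.

\section{Proofs}\label{sec:proofs}

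We first compute the laws of the boundary statistics. We then show that $[\sigma]_j$ controls the low frequencies of $\sigma$, deduce the upper bounds, and finish with the lower bounds. The symbol $O(T^{-\infty})$ denotes a quantity bounded by $C_kT^{-k}$ for every $k$, uniformly in the measures, frequencies and boundary points involved.

\subsection{The boundary statistics}

\begin{proof}[Proof of Lemma \ref{lem:sweep}]
If the law of $Y$ is invariant under the stabilizer of $x$, then so is the probability measure $\E\nu_Y$. Hence $\E\nu_Y=\nu_x$. For Borel sets $B_{ij}\subset\B$, integrate out the $Y_{ij}$ one at a time in reverse lexicographic order. This gives
\[\E\Big[\prod_{i,j}\nu_{Y_{ij}}(B_{ij})\,\Big|\,X_1,\dots,X_n\Big]=\prod_{i,j}\nu_{X_i}(B_{ij}).\qedhere\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:law}]
Write $k^{-1}x=n_0e^vo$, where $n_0\in\N$ and $v=a(x,k\M)$. Then $k^{-1}\beta=n_0e^v\beta_0$ and $k^{-1}\beta'=n_0e^v\beta_0'$, where $\beta_0,\beta_0'$ are independent with law $db$. Since $\A$ fixes $b_*$,
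$$\mathsf n(k^{-1}\beta)^{-1}\mathsf n(k^{-1}\beta')=e^v\,\mathsf n(\beta_0)^{-1}\mathsf n(\beta_0')\,e^{-v}.$$
Conjugation by $e^v$ multiplies $\fg_\gamma$ by $e^{\gamma(v)}$. This proves the first assertion.

(i) Let $I$ be a set of mutually orthogonal simple roots. Let $\LL$ and $\N'$ be the Levi factor and the unipotent radical of the corresponding standard parabolic subgroup. The only roots in the span of $I$ are multiples of its members. So $\N=\N'\rtimes\prod_{\gamma\in I}\N_\gamma$, and $\LL b_*$ is the product of the rank-one boundaries attached to the roots in $I$.

The map $\N'\times\LL b_*\to\B$ is injective, because $\N'$ meets the opposite parabolic subgroup trivially. Its image contains $\N b_*$. Projection onto the second factor commutes with $\LL$, since $\LL$ normalizes $\N'$. The image of $db$ under this projection is therefore invariant under $\K\cap\LL$, which acts transitively on $\LL b_*$. So it is the product of the rotation-invariant measures. Thus the images of $\mathsf n(\beta_0)$ in the groups $\N_\gamma$, $\gamma\in I$, are independent, with densities \eqref{eq:poisson}. This proves (i).

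(ii) Let $\exp(U+V)$ and $\exp(U'+V')$ be the images of $\mathsf n(\beta_0)$ and $\mathsf n(\beta_0')$ in $\N_\gamma$. Integrating out $V$ shows that $U/2$ has density proportional to $(1+|z|^2)^{-p/2-\kappa}$. So $U/2$ is distributed as a standard normal vector divided by $\sqrt{2S_\kappa}$, where $S_\kappa$ denotes an independent gamma variable of shape $\kappa$.

Two independent copies of $S_\kappa$ can be written as $S_{2\kappa}\xi$ and $S_{2\kappa}(1-\xi)$, with $\xi\sim\operatorname{Beta}(\kappa,\kappa)$ independent of $S_{2\kappa}$. It follows that
$$(Z_\gamma^0)^2=\frac{|U'-U|^2}4\ \overset{d}{=}\ \frac{S_{p/2}}{S_{2\kappa}\,\xi(1-\xi)},$$
with the three variables on the right independent. Their moments give (ii).

(iii) Put $\zeta=|U|^2/4+i\langle V,\mathbf e\rangle$, and define $\zeta'$ in the same way. The group law gives
$$Z^0_{2\gamma}=\bar\zeta+\zeta'-\tfrac12\big(\langle U,U'\rangle+i\langle JU,U'\rangle\big).$$
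Replacing $U'$ by $e^{\theta J}U'$ preserves the joint law and multiplies the last term by $e^{i\theta}$. Average over $\theta$, and note that $\zeta$ and $\bar\zeta$ have the same law. This gives
$$\E e^{-zZ_{2\gamma}^0}=(\E e^{-z\zeta})^2\qquad(z>0).$$

Write $\zeta=y_1+iy_2$ and $\kappa'=(p+q+1)/2$. By \eqref{eq:poisson}, the density of $(y_1,y_2)$ is proportional to $y_1^{p/2-1}((1+y_1)^2+y_2^2)^{-\kappa'}$. Express each factor $(1+y_1\pm iy_2)^{-\kappa'}$ as a gamma integral and apply Parseval's formula in $y_2$. We obtain
\begin{align*}
\E e^{-z\zeta}&\propto\int_0^\infty\!\!\int_0^\infty y_1^{p/2-1}e^{-zy_1}\,u^{\kappa'-1}(u+z)^{\kappa'-1}e^{-(2u+z)(1+y_1)}\,dy_1\,du\\
&\propto e^{-z}\int_0^\infty u^{\kappa'-1}(u+z)^{(q-1)/2}e^{-2u}\,du .
\end{align*}
Since $q$ is odd, $\E e^{-zZ^0_{2\gamma}}=e^{-2z}\sum_kc_kz^k$ is $e^{-2z}$ times a polynomial, with $c_0=1$.

We have $\Re Z_{2\gamma}^0=(Z^0_\gamma)^2$ and $|Z^0_{2\gamma}|\leqslant2(|\zeta|+|\zeta'|)$. By (ii) and \eqref{eq:poisson}, both $\E(\Re Z_{2\gamma}^0)^{-1/4}$ and $\E|Z^0_{2\gamma}|^{1/4}$ are finite. So $\Lambda_{2\gamma}$ is holomorphic on $|\Re s|<1/4$. For $0<s<1/4$, Fubini's theorem gives
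$$\Lambda_{2\gamma}(-s)=\frac1{\Gamma(s)}\int_0^\infty z^{s-1}\,\E e^{-zZ^0_{2\gamma}}\,dz=2^{-s}\sum_kc_k2^{-k}\frac{\Gamma(s+k)}{\Gamma(s)} .$$
The last sum is a polynomial equal to $1$ at $s=0$. Analytic continuation finishes the proof.
\end{proof}

\begin{lem}\label{lem:fit}
Each seminorm $[\cdot]_j$ is $\G$-invariant. For the $j$ used to define $\hat\sigma$, we have $\E[\hat\sigma-f]_j\leqslant Cn^{-1/2}$, uniformly over all densities $f$ and all isotropic errors.
\end{lem}

\begin{proof}
Given $g\in\G$ and $k\in\K$, write $gk=k'e^vn_0\in\K\A\N$. The computation at the start of the previous proof gives $Z_\gamma(g\beta,g\beta';k')=e^{\gamma(v)}Z_\gamma(\beta,\beta';k)$. So $\G$ permutes the sets in $\mathcal S$, which proves invariance.

The action of $\G$ on $\B$ is algebraic, and the exponential map of $\N$ is polynomial. By the Tarski--Seidenberg theorem, $\mathcal S_j$ is a semi-algebraic family of sets with finitely many parameters. It is therefore a Vapnik--Chervonenkis class \cite{SY}, and the suprema over it used here are universally measurable.

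By Lemma \ref{lem:sweep}, $\hat P$ is the empirical law of $n$ independent draws from $P_f$. Hence $\E\sup_{\mathcal S_j}|\hat P-P_f|\leqslant Cn^{-1/2}$ by \cite[Theorems 2.6.4 and 2.14.1]{VW}. The map $x\mapsto\nu_x$ is continuous in total variation. So $P_f$ is a total variation limit of laws $P_\sigma$, with $\sigma$ in our countable family. It follows that
\[[\hat\sigma-f]_j\leqslant2\sup_{\mathcal S_j}|\hat P-P_f|+n^{-1/2}.\qedhere\]
\end{proof}

\subsection{Recovering low frequencies}

Fix an even smooth probability density $\hat\varpi$ supported in $[-1,1]$, and put $\varpi(v)=\int\hat\varpi(s)e^{isv}ds$. Then $\varpi$ is a real Schwartz function with $|\varpi|\leqslant\varpi(0)=1$. The next lemma shows that multiplying a measure by a wave in a root direction uses up one pair of measurements.

\begin{lem}\label{lem:pair}
There is $\omega_0\geqslant1$ with the following property. Let $b\in\B$ and $v_\gamma(x)=\gamma(a(x,b))$. Let $F$ be one of the following functions:
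\begin{enumerate}
\item[(a)] $\prod_{\gamma\in I}\exp\big(i\omega_\gamma v_\gamma-(v_\gamma-y_\gamma)^2/2\big)$, where $I$ is a set of mutually orthogonal simple roots and $\omega,y\in\R^I$;
\item[(b)] $e^{i\omega v_\gamma}\varpi(v_\gamma)$, where $\gamma\in\Sigma_1$ is not simple, $\omega\in\R$ and $|\omega|\geqslant\omega_0$.
\end{enumerate}
Then, for every finite complex measure $\sigma$ and every $j\geqslant0$,
$$[F\sigma]_j\leqslant C(1+|\omega|_1)^Ce^{\pi|\omega|_1/2}\,[\sigma]_{j+1}.$$
\end{lem}

\begin{proof}
It suffices to write $F(x)$ as an integral of functions $x\mapsto\nu_x^{\otimes2}(S)$, $S\in\mathcal S$, against a complex measure of total variation at most $C(1+|\omega|_1)^Ce^{\pi|\omega|_1/2}$.

(a) Put
$$\Psi_\gamma(v)=\frac{e^{i\omega_\gamma y_\gamma}}{\sqrt{2\pi}}\int_\R e^{-(s-\omega_\gamma)^2/2}\,\frac{e^{is(v-y_\gamma)}}{\Lambda_\gamma(is)}\,ds .$$
By Lemma \ref{lem:law}, the mean of $\prod_\gamma\Psi_\gamma(\log Z_\gamma)$ under $\nu_x^{\otimes2}$ is $F(x)$. By Cauchy's estimates, the first two derivatives of $1/\Lambda_\gamma(is)$ also satisfy a bound of the form \eqref{eq:stirling}. Two integrations by parts then give
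$$|\Psi_\gamma'(v)|\leqslant\frac{C(1+|\omega_\gamma|)^Ce^{\pi|\omega_\gamma|/2}}{1+(v-y_\gamma)^2}.$$
Now write $\Psi_\gamma(v)=-\int1_{v\leqslant v'}\Psi_\gamma'(v')\,dv'$ and multiply over $\gamma\in I$.

(b) By Lemma \ref{lem:law}(iii), we can choose $\omega_0$ so that $1/\Lambda_\gamma(is)$ and its first two derivatives are bounded for $|s|\geqslant\omega_0-1$. For $|\theta|\leqslant\pi/2$, put
$$\Psi(v,\theta)=\int\hat\varpi(s-\omega)\,\frac{e^{isv-s\theta}}{\Lambda_\gamma(is)}\,ds .$$
The mean of $\Psi(\log|Z_\gamma|,\arg Z_\gamma)$ is $F(x)$. Two integrations by parts bound $|\partial_v\Psi|+|\partial_v\partial_\theta\Psi|$ by $C|\omega|^2e^{\pi|\omega|/2}/(1+v^2)$. The required representation is
\[\Psi(v,\theta)=-\int1_{v\leqslant v'}\,\partial_v\Psi(v',\tfrac\pi2)\,dv'+\int\!\!\int_{-\pi/2}^{\pi/2}1_{v\leqslant v',\,\theta\leqslant\theta'}\,\partial_v\partial_\theta\Psi(v',\theta')\,d\theta'\,dv'.\qedhere\]
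\end{proof}

Two pairs already control the transform, though in general not with the best exponent.

\begin{lem}\label{lem:crude}
Let $\sigma$ be a complex measure of total variation at most $2$. For all $\lambda\in\fa^*$ and $D\geqslant1$,
$$\int_\B|\HF\sigma(\lambda,b)|\,db\leqslant Ce^{-cD}+C(1+|\lambda|)^Ce^{CD+\pi|\lambda|_1/2}\,[\sigma]_2 .$$
In rank one, $[\sigma]_1$ can replace $[\sigma]_2$.
\end{lem}

\begin{proof}
Let $\Theta(v)=\prod_{\gamma\text{ simple}}e^{-\gamma(v)^2/2}$ on $\fa$. Then $e^{\rho(v)}=c_0\int_\fa e^{\rho(y)}\Theta(v-y)\,dy$ for a constant $c_0$. Hence, for almost every $b$,
$$\HF\sigma(\lambda,b)=c_0\int_\fa e^{\rho(y)}\int_\X e^{-i\lambda(a(x,b))}\,\Theta(a(x,b)-y)\,\sigma(dx)\,dy .$$
The inner integrand is a product of two functions of type (a), one for $I_1$ and one for $I_2$. In rank one there is only one factor. Applying Lemma \ref{lem:pair} to each factor bounds the contribution of $|y|\leqslant D$ by the second term of the claim.

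For the rest, use $1_{|y|>D}\leqslant e^{c|y|-cD}$ and integrate in $y$. This contribution is at most
$$Ce^{-cD}\int e^{\rho(a(x,b))+c|a(x,b)|}\,|\sigma|(dx).$$
By \eqref{eq:tail}, its integral over $\B$ is at most $Ce^{-cD}$.
\end{proof}

The main step uses $r$ further pairs to shift any given frequency close to zero, where the loss in Lemma \ref{lem:crude} is negligible. Linear programming duality gives
\begin{equation}\label{eq:lp}
\frac\pi2\min\Big\{\sum_{\gamma\in\Sigma}c_\gamma:\ c_\gamma\geqslant0,\ \sum_{\gamma\in\Sigma}c_\gamma\gamma=\lambda\Big\}=\max_{v\in\overline\Omega}\lambda(v)\leqslant\eta_\X|\lambda| .
\end{equation}
The minimum is attained with at most $r$ non-zero coefficients. Put
$$\eta_\X'=\frac\pi2\,\max_{|\lambda|=1}\ \min_{w\in W}|w\lambda|_1 .$$

\begin{lem}\label{lem:sharp}
Fix $\delta>0$. For all large $T$ and every difference $\sigma$ of two probability measures,
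\begin{align}
\int_{|\lambda|\leqslant T}|\HF\sigma|^2d\tau&\leqslant O(T^{-\infty})+Ce^{(\eta'_\X+\delta)T}[\sigma]_2,\label{eq:low1}\\
\int_{|\lambda|\leqslant T}|\HF\sigma|^2d\tau&\leqslant O(T^{-\infty})+Ce^{(\eta_\X+\delta)T}[\sigma]_{r+2}.\label{eq:low2}
\end{align}
In rank one, $[\sigma]_1$ can replace $[\sigma]_2$ in \eqref{eq:low1}.
\end{lem}

\begin{proof}
Let $h\geqslant0$ be $\mu$-integrable. Expanding the square and using \eqref{eq:product} gives
\begin{equation}\label{eq:square}
\int h\,|\HF\sigma|^2d\tau\leqslant2\sup_{g\in\G}\Big|\int h(\lambda)\int_\X\varphi_\lambda\,d(g\sigma)\,d\mu(\lambda)\Big| .
\end{equation}
The seminorms are $\G$-invariant, so it suffices to bound the expression in the supremum when $g$ is the identity.

For \eqref{eq:low1}, take $h=1_{|\lambda|\leqslant T}$. For each $w\in W$ we have $\int\varphi_\lambda\,d\sigma=\int_\B\HF\sigma(w\lambda,b)\,db$. Apply Lemma \ref{lem:crude} with the best $w$ and with $D=\sqrt T$.

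For \eqref{eq:low2}, it suffices to obtain the exponent $(\eta_\X+C_1\delta)T$ for all small $\delta$, with $C_1$ independent of $\delta$. We proceed in three steps.

\emph{Step 1: localization.} Let $\vartheta$ be an even Schwartz probability density on $\R$ whose Fourier transform is supported in $[-\delta,\delta]$. Take
$$h(\lambda)=\int_{-T}^T\vartheta(|\lambda|-s)\,ds .$$
For large $T$ we have $1/4\leqslant h\leqslant1$ on $|\lambda|\leqslant T$, and $\int_{|\lambda|>(1+\delta)T}h\,d\mu=O(T^{-\infty})$.

The function $h$ decays rapidly and is a superposition of the functions $\cos(s|\lambda|)$ with $|s|\leqslant\delta$. So it is the Fourier transform of a smooth radial function supported in $|v|\leqslant\delta$. Choose a smooth cutoff $0\leqslant\chi\leqslant1$ on $\X$, equal to $1$ within distance $\delta$ of $o$ and supported within distance $2\delta$. By the Paley--Wiener theorem,
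$$\int h(\lambda)\int\varphi_\lambda\,d\sigma\,d\mu=\int h(\lambda)\,\HF(\chi\sigma)(\lambda,b)\,d\tau .$$
By \eqref{eq:tail}, the range $|\lambda|>(1+\delta)T$ contributes $O(T^{-\infty})$. It remains to prove
\begin{equation}\label{eq:goal}
|\HF(\chi\sigma)(\lambda,b)|\leqslant O(T^{-\infty})+Ce^{(\eta_\X+C_1\delta)T}[\sigma]_{r+2}\qquad(|\lambda|\leqslant(1+\delta)T).
\end{equation}

\emph{Step 2: shifting the frequency.} Fix such a $\lambda$, and let $b=k\M$. Take a minimizer in \eqref{eq:lp} with $r$ terms, and add $\omega_0$ to each of its $r$ coefficients. This gives $\gamma_l\in\Sigma_1$, $w_l\in W$ and $c_l\geqslant\omega_0$, for $l\leqslant r$, with
$$\Big|\lambda-\sum_lc_l\,w_l\gamma_l\Big|\leqslant C,\qquad\frac\pi2\sum_lc_l\leqslant\eta_\X|\lambda|+C .$$
Put $v_l(x)=\gamma_l(a(x,kw_l\M))$. Let $\varpi_l(v)=e^{-v^2/2}$ if $\gamma_l$ is simple, and $\varpi_l=\varpi$ otherwise. Define
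$$F=\prod_{l=1}^re^{-ic_lv_l}\varpi_l(v_l),\qquad\sigma'=F\sigma .$$
Then $\sigma'$ has total variation at most $2$. Applying Lemma \ref{lem:pair} $r$ times gives
\begin{equation}\label{eq:shifted}
[\sigma']_2\leqslant CT^Ce^{\eta_\X(1+\delta)T}[\sigma]_{r+2}.
\end{equation}

For small $\delta$, the factors $\varpi_l(v_l)$ are at least $1/2$ on the support of $\chi$. Therefore $\HF(\chi\sigma)(\lambda,b)=\int\Phi\,d\sigma'$, where
$$\Phi=\frac{\chi\,e^{\rho(a(\cdot,b))}}{\prod_l\varpi_l(v_l)}\,e^{-iR},\qquad R=\lambda(a(\cdot,b))-\sum_lc_lv_l .$$
The fraction and its derivatives are bounded independently of $\lambda$, $b$ and $T$.

At $o$, the functions $v_l$ and $(w_l\gamma_l)(a(\cdot,b))$ have the same differential. So $|\nabla R(o)|\leqslant C$. Each derivative of $R$ is $O(T)$ on the unit ball about $o$. Hence, for $T\geqslant1/\delta$, we have $|\nabla R|\leqslant C_0\delta T$ on the support of $\chi$, with $C_0$ independent of $\delta$.

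\emph{Step 3: the remaining low frequencies.} The inversion formula gives
$$\int\Phi\,d\sigma'=\int\HF\Phi(\lambda',b')\,\HF\sigma'(-\lambda',b')\,d\tau(\lambda',b').$$
The integral defining $\HF\Phi(\lambda',b')$ has the real phase $R+\lambda'(a(\cdot,b'))$. The gradient of the second summand has norm exactly $|\lambda'|$.

Suppose $|\lambda'|\geqslant2C_0\delta T$. Then the gradient of the phase has norm at least $|\lambda'|/2$, and each derivative of the phase is $O(|\lambda'|)$. Repeated integration by parts gives $\HF\Phi(\lambda',b')=O(|\lambda'|^{-\infty})$. Since $\int_\B|\HF\sigma'|\,db'\leqslant2$ by \eqref{eq:tail}, these frequencies contribute $O(T^{-\infty})$.

For $|\lambda'|<2C_0\delta T$, use $|\HF\Phi|\leqslant C$ and Lemma \ref{lem:crude} with $D=\sqrt T$. These frequencies contribute at most $O(T^{-\infty})+Ce^{C_2\delta T}[\sigma']_2$, with $C_2$ independent of $\delta$. Together with \eqref{eq:shifted}, this proves \eqref{eq:goal}.
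\end{proof}

\subsection{Upper bounds}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:exact}]
Combine \eqref{eq:split}, Lemma \ref{lem:fit}, and \eqref{eq:low2} applied to $\hat\sigma-f$. For every $\delta'>0$,
$$\E\|\hat f-f\|^2\leqslant QT^{-2\alpha}+O(T^{-\infty})+Cn^{-1/2}e^{(\eta_\X+\delta')T},$$
uniformly in $f$ and in the errors. Take $T=(1-\delta)\log n/(2\eta_\X)$, and choose $\delta'$ with $(1-\delta)(\eta_\X+\delta')<\eta_\X$. The last term then decays like a power of $n$, so the risk is at most $(1+o(1))QT^{-2\alpha}$. Letting $\delta\to0$ gives the bound on $\Risk$.

For the two special cases we use \eqref{eq:low1} instead, and need only check that $\eta'_\X\leqslant\eta_\X$. For real hyperbolic space the roots are $\pm\gamma$, and both numbers equal $\pi/(2|\gamma|)$. For $\mathbb{SL}_3/\mathbb{SO}_3$ the roots form a regular hexagon. The minimum in \eqref{eq:lp} is attained at $\lambda=c'\gamma'+c''\gamma''$ for two adjacent roots $\gamma',\gamma''$. The pair $\{\gamma',-\gamma''\}$ is a system of simple roots, so $|w\lambda|_1=c'+c''$ for some $w\in W$. Thus $\eta_\X'\leqslant\eta_\X$ by \eqref{eq:lp}.
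\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:rate}]
The zero estimator has risk at most $Q|\rho|^{-2\alpha}$, so we may assume that $n$ is large. If $m$ is bounded, then $\epsilon_{n,m}$ is of order $(\log n)^{-2\alpha}$. The preceding argument, with \eqref{eq:low1} and $T=c\log n$ for a small $c$, gives this order. We may therefore assume that $\ell=\lfloor m/4\rfloor\geqslant4\max_\gamma\rho_\gamma$, and use \eqref{eq:many}.

By Lemmas \ref{lem:sweep} and \ref{lem:law},
$$\E\big[e^{\zeta(\bar a_i(b))}\mid X_i\big]=e^{\zeta(a(X_i,b))}\Lambda(\zeta/\ell)^\ell\qquad\text{for }\zeta=\rho-i\lambda\text{ and for }\zeta=2\rho .$$
So $\hat\phi$ is unbiased for $\HF f$. Since each $\nu_x$ has mass one,
$$\int_\B\E|\hat\phi-\HF f|^2db\leqslant\frac1n\,\frac{\Lambda(2\rho/\ell)^\ell}{|\Lambda((\rho-i\lambda)/\ell)|^{2\ell}} .$$
On $|u|\leqslant1/2$, the function $\log|\Lambda_\gamma(u+iv)|$ is smooth, even in $v$, and zero at the origin. With \eqref{eq:stirling}, this gives
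$$\log\Lambda_\gamma(u)\leqslant C|u|,\qquad\log|\Lambda_\gamma(u+iv)|\geqslant-C|u|-C\min(v^2,|v|).$$
By \eqref{eq:split}, it follows that
$$\E\|\hat f-f\|^2\leqslant QT^{-2\alpha}+\frac{C(1+T)^d}{n}\exp\big(C\min(T^2/m,\,T)\big).$$

Put $z=n\,m^{-\alpha-d/2}$. If $z\leqslant1$, take $T=n^{1/(2\alpha+d)}$. Then $T^2\leqslant m$, and the risk is $O(n^{-2\alpha/(2\alpha+d)})$.

If $z>1$, consider two choices of $T$, each with a small constant $c$. For $T^2=cmL$, the ratio of the second term to the first is at most $CL^{\alpha+d/2}z^{-1}(e+z)^{1/2}$. For $T=c\log n$, it is at most $C(\log n)^{2\alpha+d}n^{-1/2}$. Both ratios are bounded. The larger choice of $T$ therefore gives risk $O((mL+\log^2n)^{-\alpha})$.
\end{proof}

\subsection{Lower bounds}

From now on the errors are Gaussian, with $t$ fixed. Choose a unit vector $E\in\fa$ with $\eta_\X E\in\overline\Omega$. The Fermi coordinates
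$$x(s,u)=\exp(sE)\operatorname{Exp}_o(u),\qquad s\in\R,\quad u\in E^\perp\subset T_o\X,$$
identify $\R\times\R^{d-1}$ with $\X$. Translations in $s$ are isometries, so the volume density and the coefficients of $\Delta$ depend only on $u$. The coefficient of $-\partial_s^2$ in $\Delta$ is $|\nabla s|^2$. It is at most $1$, because projection onto a geodesic is $1$-Lipschitz in non-positive curvature.

Fix $0<\eta_1<\eta_2<\eta_3<\eta_\X$. Since $\Xi$ is open and $\G$-invariant, there is a closed cube $\mathcal U$ about $0$ such that $x(s+i\eta,u)\in\Xi$ whenever $|\eta|\leqslant\eta_3$ and $u\in\mathcal U$.

\begin{lem}\label{lem:heat}
For $u\in\mathcal U$ and $y\in\X$, the function $\zeta\mapsto K_t(x(\zeta,u),y)$ is holomorphic and uniformly bounded on $|\Im\zeta|\leqslant\eta_1$. Moreover,
$$\int_\X\frac{|K_t(x(s+i\eta,u),y)|^2}{K_t(x(s,u),y)}\,dy\leqslant1+C\eta^2\qquad(s\in\R,\ |\eta|\leqslant\eta_1).$$
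\end{lem}

\begin{proof}
For every $t'>0$, formula \eqref{eq:heat} extends $K_{t'}(\cdot,y)$ holomorphically to $\Xi$. The extension is $\G$-invariant in the pair of arguments. By \eqref{eq:tail}, it is bounded on compact subsets of $\Xi$, uniformly in $y$. This gives the first assertion, and reduces the second to $s=0$.

Consider $\zeta\mapsto K_{t'}(x(\zeta,u),y)$ on the rectangle $|\Re\zeta|\leqslant2$, $|\Im\zeta|\leqslant\eta_3$. It is bounded there by a constant $C_{t'}$. On the real segment it is at most $C_{t'}e^{-\dist(o,y)^2/(5t')}$, by \eqref{eq:gauss}. Apply the two-constants theorem to the upper and lower halves of the rectangle. We get
$$|K_{t'}(x(\zeta,u),y)|\leqslant C_{t'}\,e^{-\theta\dist(o,y)^2/(5t')}\qquad(|\Re\zeta|\leqslant1,\ |\Im\zeta|\leqslant\eta_2).$$
Here $\theta>0$ is a lower bound for a harmonic measure, so it does not depend on $t'$.

Choose $t'<t$ with $\theta/(5t')>1/t$. By \eqref{eq:gauss}, the right side is then at most $CK_{t/2}(o,y)$. The semigroup identity persists under analytic continuation, so on the smaller rectangle
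$$|K_t(x(\zeta,u),y)|\leqslant C\int K_{t/2}(o,y')K_{t-t'}(y',y)\,dy'=CK_{t''}(o,y),\qquad t''<3t/2 .$$

This domination shows, by analytic continuation, that $\int K_t(x(i\eta,u),y)\,dy=1$. By Cauchy's estimate it also gives
$$|K_t(x(i\eta,u),y)-K_t(x(0,u),y)|\leqslant C|\eta|K_{t''}(o,y).$$
The integral in the lemma is therefore at most
$$1+C\eta^2\int\frac{K_{t''}(o,y)^2}{K_t(x(0,u),y)}\,dy .$$
By \eqref{eq:gauss} and $t''<2t$, the last integrand has Gaussian decay. Volume grows only exponentially, so the integral is bounded uniformly for $u\in\mathcal U$.
\end{proof}

For an integrable function $g$ on $\X$, put
$$q_g(y_1,\dots,y_m)=\int g(x)\prod_{j=1}^mK_t(x,y_j)\,dx .$$
The data are $n$ independent draws from $q_f$. Let $f$ be a density with $f\geqslant c/(1+s^2)$ on $\R\times\mathcal U$. Let $g=\Re g_+$ be supported in $\R\times\mathcal U$, where $g_+(\zeta,u)$ is entire in $\zeta$ and is $O((1+|\zeta|)^{-2})$ on $0\leqslant\Im\zeta\leqslant\eta_1$.

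In the integral defining $q_{g_+}$, move $s$ to $s+i\eta$, where $0\leqslant\eta\leqslant\eta_1$. The Cauchy--Schwarz inequality then gives
$$q_g^2\leqslant q_f\int_{\R\times\mathcal U}\frac{|g_+(s+i\eta,u)|^2}{f(s,u)}\prod_{j=1}^m\frac{|K_t(x(s+i\eta,u),y_j)|^2}{K_t(x(s,u),y_j)}\,dx .$$
Divide by $q_f$ and integrate over $y_1,\dots,y_m$. Lemma \ref{lem:heat} yields
\begin{equation}\label{eq:chi}
\int\frac{q_g^2}{q_f}\leqslant Ce^{C_3m\eta^2}\int_{\mathcal U}\int_\R|g_+(s+i\eta,u)|^2(1+s^2)\,ds\,du ,
\end{equation}
with constants independent of $m$.

Fix an integer $N\geqslant\alpha/2$. By the spectral theorem and H\"older's inequality,
\begin{equation}\label{eq:interp}
\|\Delta^{\alpha/2}g\|\leqslant\|g\|^{1-\alpha/(2N)}\|\Delta^Ng\|^{\alpha/(2N)} .
\end{equation}
For each $\varepsilon\in(0,1/2)$ there is a density $f_0$ with $\|\Delta^{\alpha/2}f_0\|\leqslant\varepsilon\sqrt Q$ and with $f_0\geqslant c/(1+s^2)$ on $\R\times\mathcal U$. To construct it, give a small weight to a density proportional to $(1+s^2)^{-1}$ times a smooth bump in $u$ that is positive on $\mathcal U$. Give the remaining weight to the average of many disjoint translates of a smooth compactly supported density. By \eqref{eq:interp}, the Sobolev norm of this average tends to zero as the number of translates grows.

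\begin{proof}[Proof of the lower bound in Theorem \ref{thm:exact}]
Define $T$ by $2\eta_1T=\log n+C_3m\eta_1^2$. Since $m=o(\log n)$, we have $T\sim\log n/(2\eta_1)$. Take a non-zero smooth real function $\phi$ supported in $\mathcal U$, and put
$$g_+(s,u)=e^{iTs}\varpi(s)\phi(u),\qquad g=\Re g_+ .$$
For $T>1$ we have $\int g\,dx=0$. As $T\to\infty$, the norm $\|g\|$ has a positive limit. Since $|\nabla s|\leqslant1$, we also have $\|\Delta^Ng\|\leqslant(1+o(1))T^{2N}\|g\|$. Set
$$f_\pm=f_0\pm(1-2\varepsilon)\sqrt Q\,T^{-\alpha}g/\|g\| .$$
For large $n$ we have $f_\pm\geqslant f_0/2$, and $f_\pm\in\mathcal F_\alpha(Q)$ by \eqref{eq:interp}.

Apply \eqref{eq:chi} with $\eta=\eta_1$. The $\chi^2$-divergence between $q_{f_+}$ and $q_{f_-}$ is at most
$$CT^{-2\alpha}e^{C_3m\eta_1^2-2\eta_1T}=CT^{-2\alpha}/n .$$
So the total variation distance between the two laws of the data tends to zero. Every estimator satisfies $\|\hat f-f_+\|^2+\|\hat f-f_-\|^2\geqslant\frac12\|f_+-f_-\|^2$. Hence
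$$\Risk_t(n,m)\geqslant(1-o(1))\,\tfrac14\|f_+-f_-\|^2=(1-o(1))(1-2\varepsilon)^2\,Q\Big(\frac{2\eta_1}{\log n}\Big)^{2\alpha}.$$
Let $\varepsilon\to0$ and $\eta_1\to\eta_\X$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:rate}]
Fix $\eta_1$ and $\varepsilon$. Let $\psi$ be the Meyer wavelet. It is a real Schwartz function with orthonormal integer translates, and its Fourier transform is supported in $2\leqslant|\omega|\leqslant9$. Keeping the positive frequencies, we can write $\psi=\Re\psi_+$, where $\psi_+$ is entire and
$$|\psi_+(s+iy)|\leqslant Ce^{-y}(1+|s|)^{-2}\qquad(y\geqslant0).$$

For an integer $T\geqslant1$, divide $\mathcal U$ into $T^{d-1}$ congruent cubes. Let the $\phi_l$ be copies of one smooth bump, of fixed height, rescaled to these cubes. Define
$$g_{kl}(s,u)=\psi(Ts-k)\,\phi_l(u),\qquad0\leqslant k<T .$$
These $T^d$ functions are orthogonal, have integral zero, and have squared norms of order $T^{-d}$.

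For $\theta\in\{0,1\}^{T^d}$, the derivatives of order $j\geqslant0$ of $\sum\theta_{kl}g_{kl}$ are bounded by $C_jT^j/(1+s^2)$. So, for a small constant $c_0$, the functions
$$f_\theta=f_0+c_0T^{-\alpha}\sum\theta_{kl}g_{kl}$$
satisfy $f_\theta\geqslant f_0/2$, and they lie in $\mathcal F_\alpha(Q)$ by \eqref{eq:interp}.

Suppose $\theta$ and $\theta'$ differ in one coordinate. By \eqref{eq:chi}, the $\chi^2$-divergence between $q_{f_\theta}$ and $q_{f_{\theta'}}$ is at most $CT^{-2\alpha-d}e^{C_3m\eta^2-2T\eta}$. Assouad's lemma \cite[Theorem 2.12]{Tsybakov} therefore gives $\Risk_t(n,m)\geqslant cT^{-2\alpha}$, provided that
\begin{equation}\label{eq:assouad}
nT^{-2\alpha-d}e^{C_3m\eta^2-2T\eta}\leqslant1\qquad\text{for some }\eta\in[0,\eta_1].
\end{equation}

The choice $T=\lceil n^{1/(2\alpha+d)}\rceil$ and $\eta=0$ satisfies \eqref{eq:assouad}. It gives the first term of $\epsilon_{n,m}$.

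For the second term, take
$$T=\big\lceil C_4(\sqrt{mL}+\log n)\big\rceil,\qquad\eta=\min\big(\eta_1,\,T/(C_3m)\big),$$
with $C_4\geqslant1$ large. Then $C_3m\eta^2-2T\eta\leqslant-T\eta\leqslant-\min(\log n,L)$. Since $T\geqslant\sqrt m$, we also have $nT^{-2\alpha-d}\leqslant\min(n,e^L)$. So \eqref{eq:assouad} holds again.
\end{proof}

\section{Conclusion}

Deconvolution on a symmetric space of non-compact type does not require knowledge of the error law, provided that the errors are isotropic and the measurements are repeated. For $m\geqslant4$, arbitrary isotropic errors give the same order of minimax risk as known Gaussian errors. For $2r+4\leqslant m=o(\log n)$ they also give the same constant, which is read off from the crown of the space.

Several questions are not settled here. Apart from real hyperbolic spaces, and $\mathbb{SL}_3/\mathbb{SO}_3$ with $m\geqslant4$, we have not found the constant for $m<2r+4$, although our lower bound holds for every $m=o(\log n)$. We have not found the constant when $m$ is of order $\log n$ or larger. It would also be useful to attain the constant with an estimator as explicit as \eqref{eq:many}.

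\end{document}
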